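# The existence of isotropic permanental processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $C$ be a continuous isotropic covariance function on $\mathbb R^d$, $d\ge2$, with a spectral density $\hat C$, and let $\tilde C$ have spectral density $\hat C/(1+\hat C)$. We prove that the permanental point process on $\mathbb R^d$ with parameters $\alpha>0$ and $C$ exists if and only if $2\alpha$ is an integer or $\tilde C$ is nonnegative. No smoothness or rate of decay is assumed. Within this class, all noninteger values of $2\alpha$ share one finite critical scale for $C$, and none of them gives a Cox process. For Gaussian and Matérn covariances the critical scale is zero.

*Keywords:* Boson process; Cox process; isotropy; Matérn covariance; permanental process; weighted permanent

2020 Mathematics Subject Classification: Primary 60G55; Secondary 15A15, 62M30

## 1. Introduction

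The permanental process is one of the few models for clustered point patterns whose density and moments are both explicit. For a kernel $C$ and points $\mathbf x=(x_1,\dots,x_n)$, let $[C](\mathbf x)$ be the matrix with entries $C(x_i,x_j)$, and put
$$\operatorname{per}_\alpha[C](\mathbf x)=\sum_\pi\alpha^{\#\pi}\prod_{i=1}^nC(x_i,x_{\pi(i)}),$$
where $\#\pi$ counts the cycles of the permutation $\pi$. A point process is *permanental with parameters $\alpha$ and $C$* if these functions are its product densities. On a compact window $S$, its density is proportional to $\operatorname{per}_\alpha[\tilde C_S]$. Here $\tilde C_S=C_S(I+C_S)^{-1}$, and $C_S$ is the operator on $L^2(S)$ with kernel $C$.

McCullagh and Møller [11] give two constructions; see also Shirai and Takahashi [13]. If $2\alpha\in\mathbb N$, the process is a Cox process driven by a sum of squared Gaussian fields [11, Theorems 1 and 2]. If the kernel in the density is nonnegative, the process exists for every $\alpha>0$ [11, Theorem 3]. We show that, for isotropic covariances with a spectral density in two or more dimensions, these constructions give every permanental process on the whole space.

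### 1.1. The criterion

We write $C(x,y)=C(x-y)$, and call $C\not\equiv0$ *admissible* if
$$C(x)=(2\pi)^{-d}\int e^{i\xi\cdot x}\hat C(\xi)\,d\xi$$
with $\hat C$ nonnegative, integrable and radial. Let $\tilde C$ be the admissible function with spectral density $\hat C/(1+\hat C)$. Theorem 2 states that, for admissible $C$, $d\ge2$ and $\alpha>0$,
$$\text{the process exists on }\mathbb R^d\iff 2\alpha\in\mathbb N\ \text{ or }\ \tilde C\ge0 .$$
For example, the process with exponential covariance exists on the line for every $\alpha>0$ [3], [11], but in the plane only when $2\alpha\in\mathbb N$.

### 1.2. Positivity of permanents

Section 2.5 of [11] considers the set of $\alpha$ for which all $\alpha$-permanents of a given kernel are nonnegative. Brändén [1], using a theorem of Scott and Sokal [12], showed that for each $\alpha>0$ with $2\alpha\notin\mathbb N$, *some* real positive semidefinite matrix has a negative $\alpha$-permanent. This does not decide the question for a prescribed kernel. Maunoury [10] characterized existence by the nonnegativity of all the permanents $\operatorname{per}_\alpha[\tilde C_S]$, and noted the lack of a simpler test. Infinite divisibility and related existence conditions are treated in [5], [6] and [10].

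Our Theorem 1 finds a negative $\alpha$-permanent, for every such $\alpha$, in *every* admissible kernel in dimension $d\ge2$ that has a bounded spectral density and takes a negative value.

The final obstruction, Lemma 1, adapts Brändén's use of [12]. Its spanning condition is a form of the strong Arnold property used by Colin de Verdière [4]. Le Jan [8] uses a similar condition to study reflection positivity of loop soups. The main work here is to realize that condition, in arbitrarily high rank, within a fixed kernel.

### 1.3. Outline

Section 2 reduces Theorem 1 to finding measures for which the largest eigenvalue of the kernel has high multiplicity, in a nondegenerate way. Section 3 uses a negative value of the kernel to build a measure on a large circle whose resolvent oscillates rapidly well inside the circle. Section 4 uses the oscillation to raise the multiplicity by one. Section 5 contains the existence criterion and its consequences, and Section 6 discusses the hypotheses.

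## 2. Weights

### 2.1. Conditions

Until Section 4.3, $K$ is an admissible function on $\mathbb R^2$ with $\hat K$ bounded. We also regard $K$ as an even function of distance, and assume that
$$K(0)=1,\qquad K(h)<0\quad\text{for some }h>0.$$
Let $H$ be the real reproducing kernel Hilbert space of $K$, and put $v_x=K(\cdot-x)$. Since $K$ has a spectral density, vectors $v_x$ at distinct points are linearly independent.

A *weight* is a finite positive measure $\mu$ with compact support. It defines a positive compact operator $T_\mu=\int v_x\otimes v_x\,\mu(dx)$ on $H$, with $\langle f,T_\mu f\rangle=\int f^2d\mu$. The nonzero eigenvalues of $T_\mu$ are those of $K$ on $L^2(\mu)$. The eigenspace of the largest one is the *top space* $E_\mu$.

We call $\mu$ *subcritical* if $\|T_\mu\|<1$, and then write $G=G_\mu=(I-T_\mu)^{-1}$ and $G(x,y)=\langle v_x,Gv_y\rangle$. Suppose that atoms are added at $\mathbf y=(y_k)$, with masses forming a diagonal matrix $Z$. If $Z^{-1}-[G](\mathbf y)$ is positive definite, the new weight is subcritical, and Woodbury's formula gives its kernel:
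$$G'(x,x')=G(x,x')+G(x,\mathbf y)\big(Z^{-1}-[G](\mathbf y)\big)^{-1}G(\mathbf y,x').\tag{1}$$

### 2.2. Full weights

Vectors $u_1,\dots,u_m$ in a real Hilbert space, with masses $z_i>0$, form a *full system of rank $r$* if

- the largest eigenvalue of $\sum z_iu_i\otimes u_i$ is 1, with an eigenspace $E$ of dimension $r$;
- the forms $f\mapsto\langle f,u_i\rangle^2$ span all quadratic forms on $E$.

This property depends only on the masses and the Gram matrix. The weight $\sum z_i\delta_{x_i}$ is *full* if the system $(v_{x_i},z_i)$ is full.

**Lemma 1.** *Let $\alpha>0$, and suppose that $\operatorname{per}_\alpha[K](\mathbf x)\ge0$ for all $\mathbf x$, repetitions being allowed. If a full weight of rank $r$ exists, then $2\alpha\in\mathbb N$ or $2\alpha\ge r-1$.*

*Proof.* Let the weight be $\sum z_i\delta_{x_i}$, and put $p(\zeta)=\det(I-\sum\zeta_iv_{x_i}\otimes v_{x_i})$. By [15], the coefficient of $\prod\zeta_i^{n_i}/n_i!$ in $p^{-\alpha}$ is the $\alpha$-permanent in which $x_i$ occurs $n_i$ times. The series converges when $|\zeta_i|<z_i$ for all $i$, because the operator in the determinant then has norm less than 1. Hence all derivatives of $p^{-\alpha}$ are nonnegative on $\prod(0,z_i)$.

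Let $A_i$ be the compression of $v_{x_i}\otimes v_{x_i}$ to the top space. As $\varepsilon\downarrow0$, the polynomials $\varepsilon^{-r}p(z-\varepsilon s)$ converge to a positive multiple of $\det(\sum s_iA_i)$. Thus $\det(\sum s_iA_i)^{-\alpha}$ is completely monotone on the positive orthant. For positive semidefinite $A_i$ spanning the real symmetric $r\times r$ matrices, this holds only if $2\alpha\in\mathbb N$ or $2\alpha\ge r-1$; see [12] or [1, Theorem 2.6]. ∎

**Lemma 2.** *Let $(u_i,z_i)$ be full of rank $r$. For $u_i'$ near $u_i$ and compact self-adjoint $S$ of small norm, there are masses $z_i'$ near $z_i$, depending smoothly on $(u',S)$, with the following properties. The operator $T'=S+\sum z_i'u_i'\otimes u_i'$ has largest eigenvalue 1 with multiplicity $r$, and the forms $\langle\cdot,u_i'\rangle^2$ span the quadratic forms on that eigenspace.*

*Proof.* Decompose the space as $E\oplus E^\perp$. The second diagonal block of $I-T'$ stays positive definite, so we need its Schur complement to vanish. At the initial point the complement is zero. Its derivative with respect to the masses is onto, by the spanning condition. The implicit function theorem gives $z'$, and spanning persists by continuity. ∎

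Call a matrix *attainable* if it is a limit of matrices $(c_ic_jG_\mu(x_i,x_j))$ with $\mu$ subcritical and $c_i\ne0$. By discretization, $\mu$ may be taken to have finite support.

**Lemma 3.** *If a full system of rank $r$ has an attainable Gram matrix, then a full weight of rank $r$ exists.*

*Proof.* Represent Gram matrices by the columns of their square roots, and apply Lemma 2 with $S=0$. This gives a full system $(c_iG_\mu^{1/2}v_{x_i},z_i')$ of rank $r$, with $\mu$ finitely supported. For $\mu'=\mu+\sum z_i'c_i^2\delta_{x_i}$,
$$G_\mu^{1/2}(I-T_{\mu'})G_\mu^{1/2}=I-\sum z_i'c_i^2\,G_\mu^{1/2}v_{x_i}\otimes G_\mu^{1/2}v_{x_i}.$$
Hence $\mu'$ is full of rank $r$. ∎

### 2.3. Zeros of eigenfunctions

The next two lemmas rest on two observations. First, let $T_s$, $s\ge0$, be a smooth family whose largest eigenvalue $\lambda_s$ has constant multiplicity, and let $f_s$ be a smooth choice of top eigenfunction. Differentiating the eigenvalue equation gives
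$$\dot f\in B\dot Tf+E,\qquad B=(\lambda I-T+P_E)^{-1},\tag{2}$$
where $P_E$ projects onto the top space $E$. The operator $B$ is positive and invertible, and it is continuous in $T$ while the multiplicity is constant.

Second, let $(y_1,\dots,y_n)$ range over a compact set of tuples of distinct points, and let $B$ lie between two fixed positive multiples of $I$. By linear independence and compactness, there is a $\rho>0$ such that
$$\big(\langle v_{y_i},Bv_{y_j'}\rangle\big)_{i,j}\text{ is invertible whenever }\max_j|y_j'-y_j|\le\rho.\tag{3}$$
Below, neighbourhoods of weights refer to total variation.

**Lemma 4.** *If a full weight of rank $r$ exists, then one exists that is supported in a closed half-plane and has atoms $x_1,\dots,x_r$ on the boundary line for which $f\mapsto(f(x_j))_{j\le r}$ is injective on the top space.*

*Proof.* Take a full weight with $m$ atoms, lying in the interior of a half-plane with boundary $\mathcal L$. Add a small finitely supported weight $\eta$ in the closed half-plane, and adjust the original masses by Lemma 2. This gives a full weight with top space $E(\eta)$. Choose $\eta_0$ to maximize the rank $k$ of the restriction of $E(\eta)$ to $\mathcal L$. If $k=r$, choose suitable $x_1,\dots,x_r\in\mathcal L$ and add very small atoms there.

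Suppose that $k<r$, and fix $k$ points of $\mathcal L$ realizing this rank. For $\eta$ near $\eta_0$, a member of $E(\eta)$ that vanishes at these points vanishes on $\mathcal L$. We can therefore choose nonzero $f_\eta\in E(\eta)$, depending smoothly on $T_\eta$ and vanishing on $\mathcal L$. By the spanning condition, $f_{\eta_0}$ is nonzero at some original atom. Thus, on an open neighbourhood $\mathcal N$ of $\eta_0$, the functions $f_\eta$ have no zero in a fixed disc in the half-plane, and $B$ and $B^{-1}$ are bounded.

Join $\mathcal L$ to the disc by $n=r+m+1$ disjoint segments, and subdivide them with mesh at most $\rho$, as in (3). On each segment, counting from $\mathcal L$, record the index of the first subdivision point at which $f_\eta\ne0$. Choose $\eta\in\mathcal N$ to minimize the sum of these indices. Let $y_j'$ be the first such point on segment $j$, and let $y_j$ be its predecessor. By continuity and minimality, $f_{\eta'}(y_i)=0$ for all $i$ and all $\eta'$ near $\eta$.

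Apply (2) along $\eta+s\delta_{y_j'}$. Here $\dot Tf$ is a nonzero multiple of $v_{y_j'}$ plus a combination of the $v_x$ at the original atoms. Evaluating at $y_1,\dots,y_n$ shows that every column of the matrix in (3) lies in one space of dimension at most $r+m<n$. This is a contradiction. ∎

**Lemma 5.** *Let $\gamma$ be the rotation through $2\pi/N$, let $\mu\neq0$ be a $\gamma$-invariant weight, and let $x_0\ne0$. There are $\gamma$-invariant weights $\eta$ of arbitrarily small mass such that some member of $E_{\mu+\eta}$ is nonzero at $x_0$.*

*Proof.* Suppose this fails for all invariant $\eta$ of mass less than $\varepsilon$, and choose one that minimizes $\dim E_{\mu+\eta}$. On a small open neighbourhood of it among invariant weights, the dimension is constant, $B$ and $B^{-1}$ are bounded, and the top space does not vanish identically at a fixed point $x_1\ne0$.

Subdivide finely a path from $x_0$ to $x_1$ that avoids the origin. Minimizing the first nonvanishing index as before gives $\eta$ and consecutive points $y,y'$ with two properties. Some $f\in E_{\mu+\eta}$ has $f(y')\ne0$, and the top spaces of all nearby invariant weights vanish on the orbit of $y$. Applying (2) along $\eta+s\sum_j\delta_{\gamma^jy'}$ gives
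$$\sum_j\langle v_{\gamma^iy},Bv_{\gamma^jy'}\rangle f(\gamma^jy')=0\quad\text{for all }i,$$
which contradicts (3). ∎

## 3. Weights on a circle

### 3.1. Truncation

We use the inequalities of Szegő and Krasikov for Bessel functions (see [7, (13) and Theorem 5]): for $x>0$,
$$J_0(x)^2\le\frac2{\pi x},\qquad J_m(x)^2\le\frac2\pi\,|x^2-m^2+\tfrac14|^{-1/2}\quad(m\ge1).\tag{4}$$
Since $\hat K$ is bounded and integrable, $K\in L^2(\mathbb R^2)$. The first inequality also gives $K(x)=O(|x|^{-1/2})$.

Put $K_n(x)=K(x)\omega(x/n)$, where $\omega$ is admissible and compactly supported, with $\omega(0)=1$.

**Lemma 6.** *On $L^2$ of a circle with arc length, the operator with kernel $K-K_n$ tends to zero in norm, uniformly in the radius. The restriction of $K$ to a line has a bounded continuous spectral density $g$, which is the uniform limit of those of the $K_n$.*

*Proof.* The functions $a_n=\hat K-\hat K_n$ are uniformly bounded and tend to zero in $L^1(\mathbb R^2)$. By the addition formula for $J_0$, the eigenvalues on a circle of radius $R$ are $R\int_0^\infty a_n(s)J_m(sR)^2s\,ds$. By (4), their moduli are at most
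$$\frac1\pi\sup_{b\geq0}\int_0^\infty\frac{|a_n(\sqrt u)|}{|u-b|^{1/2}}\,du\le c\,(\|a_n\|_\infty\|a_n\|_1)^{1/2}.$$
The same bound applies to $(2\pi)^{-1}\int|a_n(k,\xi)|\,d\xi$, on substituting $u=k^2+\xi^2$. Finally, the restriction of $K_n$ to a line has a bounded continuous Fourier transform. ∎

Let $K^{(P)}$ be the operator on $L^2(\mathbb R/P\mathbb Z)$ with Fourier multipliers $g(2\pi m/P)$. It is positive and compact. Uniformly in $P$, it is the norm limit of the operators with kernels $\sum_jK_n(x-y+jP)$.

### 3.2. A periodic weight

The next lemma is the only place where $K(h)<0$ is used. It finds a weight on the line whose largest eigenvalue is lowered by periodization.

**Lemma 7.** *There are $P>0$ and a bounded function $w\ge0$, supported in an interval of length less than $P$, such that*
$$\|\sqrt w\,K^{(P)}\sqrt w\|<\|\sqrt w\,K\sqrt w\|_{L^2(\mathbb R)}.\tag{5}$$

*Proof.* Suppose first that $a=\sup\{x:K(x)\ne0\}$ is finite. Choose $p<a$ with $2p>a$, $p+h>a$ and $0<|K(p)|<|K(h)|$. If $K(p)<0$, take $P=p$ and one unit atom. The two norms are then $1+2K(p)$ and 1. If $K(p)>0$, take $P=p+h$ and unit atoms at $0$ and $h$. The norms are $1+|K(h)+K(p)|$ and $1+|K(h)|$. In either case, spreading the atoms over short intervals gives (5).

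Now suppose that (5) never holds. We show that $K$ has compact support, contradicting the first case.

Let $\beta$ be the triangular probability density on $[-b,b]$, and let $\sigma$ be either $\beta$ or $\beta-\beta(\cdot-h)$. For small $b$, the function $w=\sigma/(K*\sigma)$, taken to be zero off the support of $\sigma$, is bounded and nonnegative. As $b\to0$, the corresponding weight tends to $\delta_0$ or to $(\delta_0+\delta_h)/(1-K(h))$. We can therefore fix $b$ so that the second eigenvalue of $\sqrt wK\sqrt w$ is less than 1 in both cases.

As $P\to\infty$, Lemma 6 shows that $K^{(P)}\to K$ in norm on $L^2$ of any fixed interval. Since $\hat\sigma(\xi)=O(\xi^{-2})$, it also shows that $K^{(P)}\sigma\to K*\sigma$ uniformly there. Put $w_P=\sigma/K^{(P)}\sigma$. For $P\ge P_0$, say, the operator $\sqrt{w_P}K^{(P)}\sqrt{w_P}$ has second eigenvalue less than 1. It fixes $\sqrt{w_P}K^{(P)}\sigma$, so its norm is 1. Testing $\sqrt{w_P}K\sqrt{w_P}$ on that function, the failure of (5) gives
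$$\langle\sigma,K^{(P)}\sigma\rangle\ge\langle\sigma,K*\sigma\rangle.$$

Write $k=K*\beta*\beta$ and $\Delta_hk(x)=k(x+h)-2k(x)+k(x-h)$. The two choices of $\sigma$ yield
$$\sum_{j\ge1}k(jP)\ge0,\qquad\sum_{j\ge1}\Delta_hk(jP)\le0\qquad(P\ge P_0).\tag{6}$$
These are Cesàro sums, converging locally uniformly in $P$. This follows from Fejér's theorem, applied at $\varphi=0$ to the jointly continuous function $P^{-1}\sum_m(g|\hat\sigma|^2)((\varphi+2\pi m)/P)$.

Put $\kappa(x)=(h-|x|)_+$, $\ell=k*\kappa$ and $V(P)=\sum_{j\ge1}j^{-2}\ell(jP)$. Since $\ell''=\Delta_hk$, the second inequality in (6) says that $V$ is concave on $[P_0,\infty)$. As $V$ tends to zero, it is nondecreasing and nonpositive. Möbius inversion gives $\ell(P)=\sum_j\mathfrak m(j)j^{-2}V(jP)$, where $\mathfrak m$ is the Möbius function. Hence
$$\ell(P)\le(2-\pi^2/6)V(P)\le0\qquad(P\ge P_0).$$

For $p\ge P_0+h$, integrate the first inequality in (6) against $\kappa(P-p)\,dP$. The $j$th term becomes
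$$j^{-2}\sum_{|i|<j}(j-|i|)\,\ell(jp+ih),$$
which is nonpositive. The first term, $\ell(p)$, must therefore vanish. Differentiating six times shows that $\Delta_b^2\Delta_hK$ vanishes on a half-line. If a function tends to zero and one of its first differences vanishes on a half-line, then the function itself vanishes on a half-line. Applying this six times shows that $K$ has compact support. ∎

Fix such $P$ and $w$. Wrap $N$ periods of $w$ around the circle of radius $R=NP/2\pi$ centred at the origin, and let $\mu_N$ have this density with respect to arc length. Let $\gamma$ be the rotation through $2\pi/N$, and define $Uv_x=v_{\gamma x}$. For $0<\delta<\pi$, let $\Pi$ be the spectral projection of $U$ for the eigenvalues $e^{i\varphi}$ with $|\varphi|\le\delta$.

**Lemma 8.** *There are $\delta>0$ and $\lambda_0<\lambda_1$ such that $\|T_{\mu_N}\Pi\|\le\lambda_0$ and $\|T_{\mu_N}\|\ge\lambda_1$ for all large $N$.*

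*Proof.* Choose $\lambda_0<\lambda_1$ strictly between the two sides of (5). Restricting $\mu_N$ to one period gives the second assertion.

For the first, work in $L^2(\mu_N)$ and replace $K$ by $K_n$, with an arbitrarily small error by Lemma 6. On functions that rotation multiplies by $e^{i\varphi}$, the operator reduces to one on a single period, with kernel
$$\sqrt{w(s)w(s')}\sum_{j\bmod N}e^{ij\varphi}K_n\Big(2R\sin\frac{s'-s+jP}{2R}\Big).$$
Only boundedly many terms contribute. As $N\to\infty$ and $\varphi\to0$, the sum tends uniformly to $\sum_jK_n(s'-s+jP)$. ∎

### 3.3. The resolvent inside the circle

For $0<\tau<1/4$, put $A=\{x:\tau R\le|x|\le2\tau R\}$. The rotation $\gamma$ moves points of $A$ by at most $2\tau P$. Property (d) below thus expresses oscillation on a scale of order $\tau$.

**Lemma 9.** *There are constants $c_0$ and $D$, independent of $\tau$, with the following property. For each $\tau$ and all large $N$, there are a subcritical $\gamma$-invariant weight $\nu$, a point $y$ and an integer $1\le q\le D$ such that, with $G=G_\nu$ and $N\to\infty$,*

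(a) *$G(x,x')-K(x-x')\to0$ uniformly on $A\times A$;*

(b) *$|G(y,\gamma^qy)|\ge G(y,y)/(2D)$;*

(c) *$M=\max_{x\in A}|G(x,y)|$ is positive, and $M^2/G(y,y)\to0$;*

(d) *for each fixed $L\in\mathbb N$ and all large $N$,*
$$\sup_{x\in A}\Big|\sum_{|j|<L}(L-|j|)\,G(\gamma^jx,y)\Big|\le c_0M.$$

*Proof.* Constants denoted by $c$ are positive and independent of $N$, $D$ and $\tau$.

*Choice of $\nu$.* Put
$$\varepsilon_N=N^{-1/2}+\sup_{x\in A}\Big(\int K(x-y)^2\mu_N(dy)\Big)^{1/2}.$$
We claim that $\varepsilon_N=o(N^{-1/4})$. Let $u\in[0,\pi]$ be the angle between $x$ and $y$, and let $s=|x-y|\ge R/2$. Then $s\,ds=R|x|\sin u\,du$. For any $a>0$, split the integral at $\sin u=aR^{-1/2}$ and use $K(s)^2=O(1/s)$. This bounds it by
$$cR^{-1/2}\Big(a+\frac1{a\tau}\int_{R/2}^\infty K(s)^2s\,ds\Big).$$
Since $K\in L^2(\mathbb R^2)$ and $a$ is arbitrary, the claim follows.

By Lemma 5, choose an invariant $\eta$ of mass at most $1/N$ such that $E_{\mu_N+\eta}$ does not vanish on $A$. Let $\nu=t(\mu_N+\eta)$ and $T=T_\nu$. As $t$ increases from 0 to $\|T_{\mu_N+\eta}\|^{-1}$, the maximum of $G(x,x)-1$ over $A$ increases continuously from 0 to infinity. Choose $t$ so that this maximum is $\sigma_N=\varepsilon_NN^{1/4}=o(1)$. Since $G-I$ is positive, (a) follows. Moreover, $t\le1/\lambda_1$, and Lemma 8 gives $\|G\Pi\|\le c$.

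Let $x^*$ attain the maximum, and put $\psi=Gv_{x^*}$. Then
$$\sigma_N=\langle v_{x^*},T\psi\rangle\le c\varepsilon_N\|\psi\|_H,$$
so $\|\psi\|_H\ge cN^{1/4}$. Put $\nu_0=t\mu_N$, write $\|\cdot\|_0$ for the norm of $L^2(\nu_0)$, and let $\mathcal K$ be the operator with kernel $K$ on that space. Since $\psi-T\psi=v_{x^*}$ and $\|T-T_{\nu_0}\|\to0$,
$$\|\psi\|_0\sim\|\psi\|_H,\qquad\|(I-\mathcal K)\psi\|_0=o(\|\psi\|_0).\tag{7}$$

*Choice of $y$.* Let $Y$ be the invariant set of points of the circle at which (b) fails for every $1\le q\le D$. We show that $Y$ carries at most half of $\|\psi\|_0^2$.

For $y\in Y$, put $e=G^{1/2}v_y$. By diagonal dominance, the Gram matrix of $e,Ue,\dots,U^{D-1}e$ lies between $\frac12\|e\|^2I$ and $\frac32\|e\|^2I$. For $L\le D$, it follows that
$$\sqrt{L/2}\,\|e\|\le\Big\|\sum_{j=0}^{L-1}U^je\Big\|\le L\|\Pi e\|+\frac{\|e\|}{\sin(\delta/2)}.$$
Fix $L_0\ge8/\sin^2(\delta/2)$ and require $D\ge L_0$. As $\|\Pi e\|\le c$, taking $L=L_0$ gives $\|e\|\le c$. The upper bound on the Gram matrix now yields
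$$\sum_{j=0}^{D-1}f(\gamma^jy)^2\le c\langle f,(I-T)f\rangle\le c\langle f,(I-T_{\nu_0})f\rangle\qquad(f\in H).\tag{8}$$

Let $W$ be one of the $N$ arcs made of $D$ consecutive periods. Put $\psi_W=\psi1_W$ and $e_W=\|(I-\mathcal K)\psi_W\|_0$. For $f=\int\psi_W(y)v_y\,\nu_0(dy)$, the last inner product in (8) equals $\langle\mathcal K\psi_W,(I-\mathcal K)\psi_W\rangle_0$. Also $\|f-\psi_W\|_0=e_W\le\|\psi_W\|_0$. Integrating (8) over the part of $Y$ in one period gives
$$\int_{Y\cap W}\psi^2d\nu_0\le c\|\psi_W\|_0\,e_W.\tag{9}$$

Now $(I-\mathcal K)\psi_W=1_W(I-\mathcal K)\psi+[1_W,\mathcal K]\psi$. If $\mathcal K_n$ has kernel $K_n$, the commutator $[1_W,\mathcal K_n]$ involves only points within a bounded distance of the ends of $W$. Each point lies in $D$ arcs, so
$$\Big(\sum_We_W^2\Big)^{1/2}\le\sqrt D\,\|(I-\mathcal K)\psi\|_0+\big(2\sqrt D\,\|\mathcal K-\mathcal K_n\|+b_n\big)\|\psi\|_0,$$
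with $b_n$ independent of $N$, $D$ and $\tau$. Summing (9), and using (7) and the Cauchy–Schwarz inequality, we obtain
$$\int_Y\psi^2d\nu_0\le c\big(o(1)+\|\mathcal K-\mathcal K_n\|+b_nD^{-1/2}\big)\|\psi\|_0^2.$$
By Lemma 6, we can choose $n$ and then $D$ so that the right side is eventually at most $\|\psi\|_0^2/2$. The mass of $\nu_0$ is $O(N)$. Hence some point $y\notin Y$ of the circle has $|\psi(y)|\ge cN^{-1/4}$.

This proves (b), and shows that $M>0$ and $\varepsilon_N=o(M)$. Property (c) follows from
$$|G(x,y)|\le|K(x-y)|+\sigma_N^{1/2}G(y,y)^{1/2}\qquad(x\in A).$$

*Oscillation.* Choose smooth even $2\pi$-periodic functions $\chi$ and $\chi_1$ with $1=\chi+(1-\cos\varphi)\chi_1$ and with $\chi$ supported in $|\varphi|\le\delta$. The function $F_L(\varphi)=\sum_{|j|<L}(L-|j|)e^{ij\varphi}$ satisfies
$$F_L=F_L\chi+(1-\cos L\varphi)\chi_1.$$
The Fourier coefficients of the last term have $\ell^1$ norm bounded independently of $L$. That term therefore contributes at most $cM$ to the sum in (d).

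For the other term, let $X$ be the operator obtained by applying $\chi$ to the phases of $U$. For $x\in A$,
$$\langle Xv_x,Gv_y\rangle=\langle Xv_x,v_y\rangle+\langle T^{1/2}v_x,XGT^{1/2}v_y\rangle=O(\varepsilon_N).$$
Here we used the summability of the Fourier coefficients of $\chi$, the bound $K(\gamma^jx-y)=O(N^{-1/2})$, and $\|G\Pi\|\le c$. The contribution is thus $O(L^2\varepsilon_N)=o(M)$. ∎

## 4. Raising the rank

### 4.1. Combining translates

We shall combine several rotated copies of $G(\cdot,y)$ into one eigenfunction. It is essential that the constant in the next lemma does not depend on $n$ or $Q$.

**Lemma 10.** *Let $Q$ be a positive semidefinite $n\times n$ matrix with unit diagonal, whose graph of nonzero entries is connected. Let $k_1,\dots,k_r$ be distinct indices, and let $\ell_1,\dots,\ell_r\in[-1,1]^n$ satisfy $\ell_i(k_i)=1$. There are a positive diagonal matrix $\Theta$ and a vector $a$ such that $\Theta-Q$ is positive semidefinite with kernel $\mathbb Ra$, and*
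$$\|a\|_1\le c(r),\qquad|\ell_i\cdot a|\ge\tfrac14\quad(i\le r).$$

*Proof.* Relabel so that $k_i=i$. For a small positive diagonal matrix $Z_0$, put $W=(I-Z_0Q)^{-1}$ and $Q'=QW$. No entry of $Q'$ vanishes identically in $Z_0$. Indeed, take a shortest path between two indices. The monomial given by its interior vertices has as coefficient the product of the entries of $Q$ along the path. We can therefore fix $Z_0$ so that all entries of $Q'$ are nonzero, the columns of $W$ have $\ell^1$ norm at most 2, and $\ell_i'=W^{\mathsf T}\ell_i$ satisfies $\ell'_i(i)\ge\frac12$.

We construct a vector $a'$ supported on $\{1,\dots,r\}$. Put $b=2r^3$, and choose its moduli independently and uniformly from $\{1,b^2,\dots,b^{2(m-1)}\}$. Consider the list $(|Q'_{ij}a'_ia'_j|)_{i<j\le r}$ and, for each $i$, the list of nonzero numbers among $(|\ell_i'(j)a_j'|)_{j\le r}$. Two members of one list have ratio in $(1/b,b)$ with probability at most $1/m$. For $m$ large in terms of $r$, some choice avoids all these events. For that choice, $|\ell_i'\cdot a'|\ge\frac14$ whatever the signs.

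Take a maximal spanning tree for the edge weights $|Q'_{ij}a_i'a_j'|$, and choose the signs so that $Q'_{ij}a_i'a_j'>0$ on its edges. With $d_i=(Q'a')_i/a_i'$,
$$\sum_{i\le r}d_i(a_i'\xi_i)^2-\sum_{i,j\le r}Q'_{ij}a_i'a_j'\xi_i\xi_j=\sum_{i<j\le r}Q'_{ij}a_i'a_j'(\xi_i-\xi_j)^2.$$
An edge outside the tree has weight at most $1/b$ times that of each edge on the tree path joining its ends. By the Cauchy–Schwarz inequality, its term is at most $r/b$ times the sum over the tree, in absolute value. The form is therefore positive unless $\xi$ is constant. In particular, $d_i\ge Q'_{ii}>0$.

Put $Z_1=\operatorname{diag}(1/d_1,\dots,1/d_r,0,\dots,0)$. Write $Q$ as the Gram matrix of vectors $e_k$, and let $S_j=\sum_k(Z_j)_{kk}e_k\otimes e_k$. Then $Q'$ is the Gram matrix of the vectors $(I-S_0)^{-1/2}e_k$. By the preceding paragraph, $I-S_0-S_1$ is positive semidefinite with a one-dimensional kernel. The same is true of $\Theta-Q$, where $\Theta=(Z_0+Z_1)^{-1}$. Finally, $a=Wa'$ satisfies $(Z_0+Z_1)Qa=a$ and the required bounds. ∎

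### 4.2. An extra coordinate

**Lemma 11.** *Let $F$ be a finite subset of a closed half-plane, and let $x_1,\dots,x_r\in F$ be distinct points of the boundary line. For all small $t>0$, the following vectors in $H\oplus\mathbb R$ have an attainable Gram matrix:*
$$(v_x,0)\quad(x\in F),\qquad(v_{x_j},\pm t)\quad(j\le r),\qquad(0,1).$$

*Proof.* Fix a small $\tau$ and apply Lemma 9. Let $x^0\in A$ attain $M$. Move $F$ rigidly so that $x_1$ goes to $x^0$ and the boundary line becomes tangent to the circle $|x|=|x^0|$. Put the half-plane on a side where $A$ has width at least $\tau R/2$.

As $N\to\infty$, every moved point is within $o(1)$ of $A$. The image of $x_j$ is within $2\tau PD$ of a point $p_j=\gamma^{qk_j}x^0$. The integers $k_j$ are bounded in $N$, and they are distinct if $\tau$ is small. Pass to a subsequence on which $q$ and the $k_j$ are constant.

For $k$ in a fixed integer interval containing the $k_j$, put
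$$y_k=\gamma^{qk}y,\qquad(Q_N)_{kl}=\frac{G(y_k,y_l)}{G(y,y)},\qquad\Gamma_k(x)=\frac{G(x,y_k)}{G(x^0,y)}.$$
Then $|\Gamma_k|\le1$ on $A$ and $\Gamma_{k_j}(p_j)=1$. Along a further subsequence, $Q_N\to Q$ and $\Gamma(p_j)\to\ell_j$. The graph of $Q$ is connected by (b), so Lemma 10 supplies $\Theta$ and $a$.

Multiply $\Theta$ by a factor tending to 1 to obtain $\Theta_N$ for which $\Theta_N-Q_N$ is positive semidefinite and singular. Its kernel is spanned by a vector $a_N\to a$, and its other eigenvalues stay away from zero. Put
$$\Psi=a_N\cdot\Gamma,\qquad\theta=\frac{G(x^0,y)}{G(y,y)^{1/2}},\qquad s=\frac{\theta^2}{\|a_N\|_2^2}.$$
By (c), $\theta\to0$. Add atoms at the $y_k$, with $Z^{-1}=G(y,y)(\Theta_N+sI)$. Since
$$(\Theta_N+sI-Q_N)^{-1}=\theta^{-2}a_Na_N^{\mathsf T}+O(1),$$
formula (1) and property (a) give, uniformly on $A\times A$,
$$G'(x,x')=K(x-x')+\Psi(x)\Psi(x')+o(1).\tag{10}$$
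Choose $k$ with $a_k\ne0$, and put $b_N=\theta\,G(y,y)^{-1/2}/(Q_Na_N)_k$. Note that $(Q_Na_N)_k\to\Theta_{kk}a_k\ne0$. The same formula gives
$$b_NG'(x,y_k)=\Psi(x)+o(1),\qquad b_N^2G'(y_k,y_k)=1+o(1).\tag{11}$$

It remains to find points where $\Psi$ has the desired values. For large $N$ we have $|\Psi(p_j)|\ge\frac15$. By (d), for each fixed $L$,
$$\Big|\sum_{|i|<L}(L-|i|)\Psi(\gamma^ix)\Big|\le c_1:=2c_0c(r)\qquad(x\in A).\tag{12}$$
The coefficients in this sum add up to $L^2$, and $c_1$ is independent of $\tau$.

First take $L=L_1=\lceil10c_1\rceil$ and $x=p_j$. The central term has modulus at least $2c_1$. Hence some $\Psi(\gamma^ip_j)$ has the opposite sign and modulus at least $c_1/L_1^2$. If $t\le\min(\frac15,c_1/L_1^2)$, then by continuity $\Psi$ takes both values $\pm t$ at points of $A$ within $2\tau PL_1$ of $p_j$.

Next take $L=\lceil\tau^{-1/2}\rceil$. By (12) and continuity, every point of $A$ is within $2\tau PL$ of a point of $A$ at which $|\Psi|\le c_1\tau$.

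Use these points in (10) and (11). Let $N\to\infty$ and then $\tau\to0$. All displacements tend to zero, and $K$ is invariant under rigid motions, so the stated Gram matrix is attainable. ∎

### 4.3. Negative permanents

**Theorem 1.** *Let $K$ be admissible on $\mathbb R^d$, $d\ge2$, with bounded spectral density, and let $\alpha>0$. Then $\operatorname{per}_\alpha[K](\mathbf x)\ge0$ for every finite configuration $\mathbf x\subset\mathbb R^d$ if and only if $2\alpha\in\mathbb N$ or $K\ge0$.*

*Proof.* Sufficiency is clear if $K\ge0$. If $2\alpha\in\mathbb N$, the permanent is a moment of nonnegative random variables [11, Theorem 1].

For necessity, suppose that $K$ takes a negative value and that all the permanents are nonnegative. By continuity, repeated points may be allowed. If $d>2$, the restriction of $K$ to a plane has a spectral density proportional to
$$\int_0^\infty\hat K\big(\sqrt{s^2+u^2}\big)u^{d-3}du\le\|\hat K\|_\infty+\int_1^\infty\hat K(\rho)\rho^{d-2}d\rho<\infty.$$
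We may therefore assume the conditions of Section 2.1.

The weight $\delta_0$ is full of rank 1. Suppose that $\mu=\sum_{x\in F}z_x\delta_x$ is full of rank $r$, and choose it as in Lemma 4. Take $t$ as in Lemma 11, with $t^2\sum_jz_{x_j}<1$, and assign

- mass $z_x$ to $(v_x,0)$, for $x\in F\setminus\{x_1,\dots,x_r\}$;
- mass $z_{x_j}/2$ to each of $(v_{x_j},t)$ and $(v_{x_j},-t)$;
- mass $1-t^2\sum_jz_{x_j}$ to $(0,1)$.

The resulting operator is $T_\mu\oplus1$, with top space $E_\mu\oplus\mathbb R$. At a point $(f,\xi)$ of this space, the associated forms are $f(x)^2$, $(f(x_j)\pm t\xi)^2$ and $\xi^2$. Their span contains $\xi^2$, all quadratic forms on $E_\mu$, and the forms $\xi f(x_j)$. The evaluations at the $x_j$ span the dual of $E_\mu$, so the system is full of rank $r+1$.

By Lemmas 11 and 3, a full weight of rank $r+1$ exists. Thus every rank occurs, and Lemma 1 gives $2\alpha\in\mathbb N$. ∎

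For such a kernel, then, the nonnegativity assumption in [11, Theorem 3] is necessary on all sufficiently large balls, even if only one noninteger value of $2\alpha$ is wanted.

## 5. Existence of the process

### 5.1. The general case

We use Maunoury's criterion [10, Theorem 1], whose parameters are $1/\alpha$ and $\alpha C$ in our notation. For a continuous covariance $C$ and $\alpha>0$, it states that the process exists if and only if $\operatorname{per}_\alpha[\tilde C_S]\ge0$ almost everywhere on $S^n$, for all compact $S$ and all $n$.

**Theorem 2.** *Let $C$ be admissible on $\mathbb R^d$, $d\ge2$, and let $\alpha>0$. The permanental process on $\mathbb R^d$ with parameters $\alpha$ and $C$ exists if and only if $2\alpha\in\mathbb N$ or $\tilde C\ge0$.*

*Proof.* Suppose that the process exists. In $L^2((2\pi)^{-d}d\xi)$, put $u_x(\xi)=\hat C(\xi)^{1/2}e^{-i\xi\cdot x}$ and $T_S=\int_Su_x\otimes u_x\,dx$. For a ball $S$, the operator $\tilde C_S$ has the continuous kernel $\langle u_x,(I+T_S)^{-1}u_y\rangle$. Its $\alpha$-permanents are therefore nonnegative at all configurations in $S$.

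As $S\uparrow\mathbb R^d$, Plancherel's theorem shows that the quadratic forms of $T_S$ increase to the closed form of multiplication by $\hat C$. Monotone convergence of forms implies strong resolvent convergence [14], so $(I+T_S)^{-1}\to(1+\hat C)^{-1}$ strongly. Hence $\tilde C_S(x,y)\to\tilde C(x-y)$, and all $\alpha$-permanents of $\tilde C$ are nonnegative. The spectral density of $\tilde C$ is at most 1, so Theorem 1 applies.

Conversely, if $2\alpha\in\mathbb N$, the Cox construction gives the process. Suppose that $\tilde C\ge0$. For $0<p<1$, let $J$ be convolution with $p\tilde C$ on $L^2(\mathbb R^d)$, and put $C_p=J(I-J)^{-1}$. Since $\|J\|\le p$,
$$(C_p)_S\big(I+(C_p)_S\big)^{-1}=1_SJ(I-1_{S^c}J)^{-1}1_S=\sum_{n\ge0}1_SJ(1_{S^c}J)^n1_S.$$
This operator preserves positivity. As $p\uparrow1$, the spectral density of $C_p$ increases to $\hat C$, so $C_p\to C$ uniformly. Thus $\tilde C_S\ge0$ almost everywhere, and the process exists. ∎

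### 5.2. The critical scale

**Corollary 1.** *Let $C$ be admissible on $\mathbb R^d$, $d\ge2$. There is a number $\lambda^*\in[0,\infty)$ such that, for every $\alpha>0$ with $2\alpha\notin\mathbb N$ and every $\lambda>0$, the process with parameters $\alpha$ and $\lambda C$ exists if and only if $\lambda\le\lambda^*$. For such $\alpha$ it is never a Cox process, and no nonnegative random field $\Lambda$ on $\mathbb R^d$ has the Laplace transforms*
$$\mathbb E\exp\Big(-\sum t_j\Lambda(x_j)\Big)=\det\big(I+\operatorname{diag}(t)[C](\mathbf x)\big)^{-\alpha}.\tag{13}$$

*Proof.* Let $J_\lambda$ have spectral density $\lambda\hat C/(1+\lambda\hat C)$. The set of $\lambda>0$ with $J_\lambda\ge0$ is relatively closed. It is an initial interval, because
$$J_{p\lambda}=p\sum_{n\ge1}(1-p)^{n-1}J_\lambda^{*n}\qquad(0<p<1).$$

If $J_\lambda\ge0$, then it is a subprobability density, since $\hat J_\lambda\le1$. Hence $1-\hat J_\lambda(2\xi)\le4(1-\hat J_\lambda(\xi))$. If this held for arbitrarily large $\lambda$, we would have $\hat C(\xi)\le4\hat C(2\xi)$ almost everywhere. Then
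$$\int_{|\xi|>a}\hat C\le2^{2-d}\int_{|\xi|>2a}\hat C\qquad(a>0),$$
which forces $\hat C=0$. The interval is therefore bounded, and Theorem 2 gives the first assertion.

If the process were Cox, rescaling its driving measure would give existence for every $\lambda$. Finally, a field satisfying (13) has joint moments $\operatorname{per}_\alpha[C]$. It is continuous in mean square, so it has a measurable version, which would drive such a Cox process. ∎

### 5.3. Examples

**Corollary 2.** *Let $C$ be admissible on $\mathbb R^d$, $d\ge2$. Then $\lambda^*=0$ in each of the following cases:*

(i) *$C(x)\le0$ for some $x$, as happens when $C$ has compact support;*

(ii) *$C$ is Gaussian, that is, $\hat C(\xi)=ae^{-b|\xi|^2}$ with $a,b>0$;*

(iii) *$C$ is Matérn, that is, $\hat C(\xi)=a(b^2+|\xi|^2)^{-p}$ with $a,b>0$ and $p>d/2$.*

*Proof.* Each class is closed under positive multiples, so it suffices to rule out $\tilde C\ge0$. If $\tilde C\ge0$, then $C=\sum_{n\ge1}\tilde C^{*n}$ is positive everywhere, since $\tilde C$ is positive near the origin. This settles (i).

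In the other cases, $M(s)=\int e^{sx_1}\tilde C(x)\,dx$ would be even and strictly convex. A characteristic function that is analytic near zero is given by its defining integral up to its first singularity on the imaginary axis [9, Theorem 7.1.1]. In case (ii), this gives $M(s)=a/(a+e^{-bs^2})$ for all real $s$, which is bounded. In case (iii), it gives
$$M(s)=\frac a{a+(b^2-s^2)^p}\qquad(|s|<b).$$
Since $p>1$, we have $M'(s)\to0$ as $s\uparrow b$. Both conclusions contradict strict convexity. ∎

Positive critical scales also occur. Let $J$ be $p$ times the standard normal density, with $0<p<1$. Then $C=\sum_{n\ge1}J^{*n}$ has $\tilde C=J$, so $1\le\lambda^*<\infty$.

## 6. The role of the hypotheses

Theorem 2 is false for $d=1$. For every $\alpha>\frac12$ there is a stationary $2\times2$ Wishart process $W$ of Ornstein–Uhlenbeck type with $2\alpha$ degrees of freedom [2]. Its joint Laplace transforms are $\alpha$th powers of functions free of $\alpha$, which can be computed from the Gaussian case $\alpha=1$. With $e(x)=(\cos x,\sin x)^{\mathsf T}$ and a suitable normalization, the field $e(x)^{\mathsf T}W(x)e(x)$ therefore satisfies (13) with $C(x)=e^{-|x|}\cos x$. This $C$ changes sign, so $\tilde C$ cannot be nonnegative.

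A linear change of coordinates extends our results to geometrically anisotropic covariances. We do not treat general anisotropy or spectral measures with a singular part. When the process fails to exist on $\mathbb R^d$, it fails on all sufficiently large balls, but the proof gives no bound on their radius.
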